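# Half-Turn Errors of the Explicit Stochastic Attitude Filter on SO(3) with Anisotropic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit stochastic attitude filter of Hashim, Brown and McIsaac combines a gain that is infinite at 180° errors with a separate noise estimate for each gyro axis. This work asks whether that gain still acts as a barrier. The setting is exact vector measurements, a weight matrix with distinct eigenvalues, smooth motion and nondegenerate gyro noise. For every tuning, the error crosses the set of half turns with positive probability in every time interval. If a gyro axis passes through an explicit cone, then, for every tuning, a saddle point captures the error in finite time with positive probability, and the Rodrigues error is not bounded in mean square. Inserting one factor in the noise estimator restores mean-square boundedness at all sufficiently large gains. For this modified filter, the $p$th moment of the Rodrigues error is bounded in time exactly when $p<3$, however much the gain is raised.

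## I. Introduction

Complementary filters on $\mathbb{SO}(3)$ correct the integrated gyro signal with the gradient of a weighted trace potential [2]. They recover slowly from errors near a half turn, which has motivated gains that grow there.

Berkane and Tayebi showed that, with isotropic weights, a scalar gain proportional to $1/(1+\mathrm{Tr}\,\tilde R)$ makes the Rodrigues error input-to-state stable under all bounded gyro disturbances [3]. They also showed that the half turns form an invariant set of the noise-free filter with a bounded scalar gain and general weights [4]. The filters in [5], [6] address white gyro noise by estimating a bound on its covariance.

The explicit filter of [1] has the singular gain, anisotropic weights and an axis-by-axis covariance estimate all at once. Theorem 1 of [1] asserts that its Rodrigues error is ultimately bounded in mean square. However, the potential used there is bounded as a function of the Rodrigues vector, so it does not settle what happens at a half turn.

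The question studied here is what the covariance estimate does to the barrier. Under Assumption 1 below, which requires distinct weight eigenvalues and nondegenerate noise, the answer has three parts.

1. For every tuning, the correction itself drives the error through a half turn with positive probability (Theorem 1).
2. If a gyro axis crosses a cone determined by the weights, no tuning gives a global solution with locally square-integrable Rodrigues error (Theorem 2). This disproves the mean-square assertion of [1].
3. With a modified leakage term and a sufficiently large gain, the solution is global and the critical moment is exactly three (Theorem 3).

With isotropic weights, by contrast, a large gain bounds any prescribed moment (Remark 1).

Several ideas used below are classical. The change of clock is Sundman's [7]. Logarithmic Lyapunov functions with an angular corrector go back to Khasminskii [8], and stabilization by noise is treated in [8], [9]. Power tails produced by an explosive drift appear in [10]. Failure of invariance for a different gradient flow on $\mathbb{SO}(3)$ was recently shown in [11]. With a regular drift, nondegenerate noise normally prevents convergence to a saddle [12]; in Theorem 2 it causes that convergence.

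Section II fixes notation, and Section III defines the filter and its solutions. Section IV proves the three theorems. Section V gives an example and Section VI concludes. The lemmas are proved in the appendices.

## II. Math Notation

The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. Write $[x]_\times y=x\times y$, let $\mathbf{vex}$ be the inverse of $[\cdot]_\times$, and put $\mathcal P_a(A)=\frac12(A-A^\top)$. The constant $C$ may change from line to line, and $f\asymp g$ means that $f/g$ lies between two positive constants.

Unit reference vectors $\upsilon_i$ and weights $s_i>0$ with sum 3 define $M=\sum_i s_i\upsilon_i\upsilon_i^\top$, which is assumed positive-definite. Let $\bar M=3I-M$ have eigenvalues $\lambda_1\le\lambda_2\le\lambda_3$ and a right-handed orthonormal eigenbasis $u_1,u_2,u_3$. Then
$$\lambda_1+\lambda_2+\lambda_3=6,\qquad \lambda_3<\lambda_1+\lambda_2. \tag{1}$$

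The attitude error $\tilde R$ has unit quaternion $q=(\delta,v)\in\mathbb S^3$, with components $v_j=u_j^\top v$. Its Rodrigues vector is $\rho=v/\delta$, so $1+\|\rho\|^2=\delta^{-2}$. The half turns are the set $\{\delta=0\}$. Define
$$\Upsilon=\mathrm{Tr}\,\tilde R=4\delta^2-1,\qquad U=\tfrac14\mathrm{Tr}\{M(I-\tilde R)\}=\tfrac12v^\top\bar Mv,$$
$$\Phi=\mathbf{vex}\,\mathcal P_a(M\tilde R),\qquad \Psi=\tilde R\Phi=\delta\bar Mv+v\times\bar Mv.$$

Let $D_\omega$ be the derivative along $r\mapsto e^{r[\omega]_\times}\tilde R$, and put $D_i=D_{e_i}$. The fields $D_i$ preserve the volume of $\mathbb S^3$. Direct calculation gives
$$D_\omega\delta=-\tfrac12v^\top\omega,\qquad D_\omega v=\tfrac12(\delta\omega+\omega\times v),\qquad D_\omega\Psi=\mathcal H\omega, \tag{2}$$
where $\mathcal H=\frac12(\mathrm{Tr}\{\tilde RM\}I-\tilde RM)$. Consequently,
$$D_\Psi\delta=-U\delta,\qquad D_\Psi v=\tfrac12\bar Mv-Uv,\qquad D\cdot\Psi=3-4U. \tag{3}$$

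The half turn $R_*=2u_1u_1^\top-I$ has quaternion $q_*=(0,u_1)$. At this point $\Psi=0$ and $\mathcal H$ equals
$$H=\tfrac12\left(-\lambda_1u_1u_1^\top+(\lambda_3-\lambda_1)u_2u_2^\top+(\lambda_2-\lambda_1)u_3u_3^\top\right). \tag{4}$$
For distinct eigenvalues, $R_*$ is a saddle of $U$. The cone mentioned in Section I is $\{n:n^\top Hn=0\}$.

## III. Problem Formulation

The true attitude obeys $\dot R=R[\Omega]_\times$. The gyro has a constant bias $b$ and noise $Q\,d\beta$, where $\beta$ is a standard Brownian motion. Put $\tilde R=R\hat R^\top$, $\tilde b=b-\hat b$ and $\Sigma=RQ^2R^\top$. As in the analysis of [1], the vector measurements are exact. Consider
$$\begin{aligned}
d\hat R&=\hat R[(\Omega+\tilde b)dt+Q\circ d\beta]_\times+[W]_\times\hat R\,dt,\\
\dot{\hat b}&=-\gamma U\hat R^\top\Phi-\gamma k_b\hat b,\\
\dot{\hat\sigma}&=\frac{\gamma U\,\mathrm{diag}(\hat R^\top\Phi)\hat R^\top\Phi}{\lambda_1(1+\Upsilon)}-\gamma k_\sigma\Big(\frac4{1+\Upsilon}\Big)^{\nu}\hat\sigma,\\
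W&=\frac{k\left(1+\lambda_1^2(1+\Upsilon)^2\right)\Phi+\hat R\,\mathrm{diag}(\hat\sigma)\hat R^\top\Phi}{\lambda_1(1+\Upsilon)},
\end{aligned}\tag{5}$$
with $k,\gamma,k_b,k_\sigma>0$. The case $\nu=0$ is the filter of [1], where $k$ is written $k_w/\varepsilon$. The case $\nu=1$ is the modification proposed here.

**Assumption 1.** The eigenvalues satisfy $\lambda_1<\lambda_2<\lambda_3$. The functions $\Omega$ and $Q$ are deterministic, smooth on $\mathbb R$, and bounded together with each derivative. The matrix $Q$ is diagonal, with diagonal entries bounded below by a positive constant. The initial state is deterministic, with $\delta(0)>0$ and $\hat\sigma(0)\ge0$ componentwise.

Define
$$K=\frac{k(1+16\lambda_1^2\delta^4)I+R\,\mathrm{diag}(\hat\sigma)R^\top}{4\lambda_1},\qquad F=K\Psi+\delta^2R\tilde b+\frac\iota2\delta\Sigma v.$$
Then $\tilde RW=\delta^{-2}K\Psi$, and for $\iota=0$ the error equation of (5) is
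$$d\tilde R=-[\delta^{-2}F\,dt+RQ\circ d\beta]_\times\tilde R. \tag{6}$$
In [1] the equation for $\rho$ is read in the Itô sense. Since $D_\omega^2\rho=(\rho^\top\omega)D_\omega\rho$, that reading is (6) with $\iota=1$. **All results below hold for both $\iota=0$ and $\iota=1$.**

**Definition 1.** A solution on $[0,\zeta)$ is a continuous adapted process that satisfies (6) and the two update laws in integral form, with
$$s(t):=\int_0^t(1+\|\rho\|^2)\,dt'<\infty\qquad(t<\zeta).$$
It is maximal if $s(t)\to\infty$ as $t\to\zeta$.

This definition allows passage through half turns. Any solution on $[0,\infty)$ whose Rodrigues error is bounded in mean square satisfies it, with $\zeta=\infty$.

In the clock $s$, the state $X=(t,q,\hat b,\hat\sigma)$ has the generator
$$\begin{aligned}
\mathcal A={}&\tfrac12\delta^2\textstyle\sum_{i,j}\Sigma_{ij}D_iD_j-F\cdot D+\delta^2\partial_t\\
&-\gamma\delta^2(UR^\top\Psi+k_b\hat b)\cdot\nabla_{\hat b}+\gamma(a-k_\sigma\delta^{2-2\nu}\hat\sigma)\cdot\nabla_{\hat\sigma},
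\end{aligned}\tag{7}$$
where $a_i=U(R^\top\Psi)_i^2/(4\lambda_1)$. All coefficients of (7) are smooth. Write $\mathcal A=\frac12\sum_{j=1}^3Z_j^2+Z_0$ with $Z_j=\delta D_{RQe_j}$.

**Lemma 1.** At every point with $\delta\ne0$, the fields $Z_1,Z_2,Z_3$ and their iterated brackets with $Z_0$ span the tangent space. They do so uniformly in $t$ on sets where $1/|\delta|$, $\hat b$ and $\hat\sigma$ are bounded. A maximal solution exists and is unique in law. It is the diffusion (7) read in the clock $t$, and $\zeta=\int_0^\infty\delta^2ds$. Moreover, $\hat\sigma\ge0$, and $\hat b$ has a deterministic bound independent of $k$.

Call $\sigma_*$ *accessible at time $t_*$* if the following holds for every $q'=(\delta',v')$ with $\delta'\ge0$ and every neighborhood of $(q',\sigma_*)$. With positive probability, $\delta>0$ on $[0,t_*]$ and $(q(t_*),\hat\sigma(t_*))$ lies in that neighborhood.

**Lemma 2.** Let $t_*>0$. If $\nu=0$, every $\sigma_*\ge\hat\sigma(0)$ is accessible. If $\nu=1$, the accessible vectors span $\mathbb R^3$.

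**Proof.** See Appendix A for both lemmas.

## IV. The Filter at a Half Turn

### A. Crossing

**Theorem 1.** Let Assumption 1 hold, with $\nu\in\{0,1\}$ and any positive gains. Let $\mathcal I\subset(0,\infty)$ be a nonempty open interval, and let $\tau$ be the first time at which $\delta=0$. With positive probability, $\tau\in\mathcal I$, $\tau<\zeta$, and
$$\delta(t)^3=(3g+o(1))(t-\tau)\qquad(t\to\tau) \tag{8}$$
for some random $g<0$. On this event, $\|\rho\|\asymp|t-\tau|^{-1/3}$ and $\|W\|\asymp|t-\tau|^{-2/3}$ near $\tau$. In particular,
$$\liminf_{r\to\infty}\;r^3\int_{\mathcal I}\mathbb P\{t<\zeta,\ \|\rho(t)\|>r\}\,dt>0. \tag{9}$$

**Proof.** Fix $t_*\in\mathcal I$. On $\{\delta=0\}$, (2) and (7) give
$$\mathcal A\delta=\tfrac12v^\top K\Psi=\frac{v^\top S(v\times\bar Mv)}{8\lambda_1},\qquad S=R\,\mathrm{diag}(\hat\sigma)R^\top. \tag{10}$$
In the basis $u_j$,
$$v\times\bar Mv=(c_1v_2v_3,\ c_2v_3v_1,\ c_3v_1v_2), \tag{11}$$
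where $(c_1,c_2,c_3)=(\lambda_3-\lambda_2,\lambda_1-\lambda_3,\lambda_2-\lambda_1)$ has no zero entry.

Comparing monomials shows that the cubic (10) vanishes identically only if $S$ is diagonal in this basis and $\sum_j c_jS_{jj}=0$. Such matrices form a two-dimensional space. By Lemma 2, the cubic is therefore nonzero for some accessible $\sigma_*$. Being odd, it is negative at some unit vector $v_*$.

Choose a small neighborhood $\mathcal N$ of $(t_*,(0,v_*),\sigma_*)$ on which $t\in\mathcal I$ and $\mathcal A\delta\le-c<0$, for all attainable $\hat b$. Start near its center with $\delta=\delta_0>0$. Let $T$ be the $s$-time needed to reach $\delta=0$ or to leave $\mathcal N$. Dynkin's formula gives $\mathbb E[T]\le\delta_0/c$. The coefficients are bounded on $\mathcal N$, so
$$\mathbb E\sup_{s\le T}\|X_s-X_0\|\le C(\delta_0+\sqrt{\delta_0}).$$
From all such starting points close enough to the center, $\delta$ thus vanishes inside $\mathcal N$ with probability at least $1/2$. By accessibility and the strong Markov property, this happens with positive probability from the given initial state.

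Let $s_0$ be the hitting time and put $g=\mathcal A\delta(X_{s_0})<0$. By (2),
$$d\delta=\mathcal A\delta\,ds+\delta\,dN,\qquad dN=\tfrac12v^\top RQ\,dB,$$
where $B$ is the Brownian motion driving (7). Let $\mathcal E$ be the stochastic exponential of $N$. Variation of constants shows that $\delta/\mathcal E$ is continuously differentiable, with derivative $\mathcal A\delta/\mathcal E$. Hence $\delta=(g+o(1))(s-s_0)$. Integrating $dt=\delta^2ds$ gives (8).

Since $g\ne0$, also $K\Psi\ne0$ at the crossing, and the two rates follow. The time spent near $\tau$ with $\|\rho\|>r$ is asymptotic to $2/(3|g|r^3)$. Fatou's lemma gives (9). ∎

**Remark 1.** If $M=I$, then $\Psi=2\delta v$ and (10) vanishes. Since $K\ge kI/8$, for $\delta>0$ and $p>0$ one has
$$\delta^{-2}\mathcal A\,\delta^{-p}\le-\tfrac p8\delta^{-p-2}\left[\left(k-(p+1)\sup\|Q\|^2\right)\|v\|^2-C\delta\right].$$
For $k>(p+1)\sup\|Q\|^2$, the right side is at most $C'-\delta^{-p}$. No half turn is then reached, and $\sup_t\mathbb E\|\rho\|^p<\infty$. Anisotropy of the weights is thus essential in Theorem 1.

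### B. Capture

The crossings in Theorem 1 leave $\|\rho\|^2$ integrable. The failure in mean square occurs at the saddle. Use coordinates $\tilde R=e^{[x]_\times}R_*$ near $q_*$, with $x_1=u_1^\top x$. By (2),
$$\delta=-\tfrac12x_1+O(\|x\|^2),\qquad \Psi=Hx+O(\|x\|^2).$$
For frozen $K$ and $\Sigma$, the linearization of the attitude part of (7) is
$$\mathcal A_0=\tfrac18x_1^2\,\mathrm{Tr}\{\Sigma\nabla^2\}-\left(KHx-\tfrac\iota4x_1\Sigma u_1\right)^\top\nabla.$$
The matrix $-KH$ has a positive eigenvalue for every positive-definite $K$. Nevertheless, noise can make the origin attracting.

**Lemma 3.** For each $c>0$ there is $\theta_0>0$, depending only on $c$, $M$ and the bounds on $Q$, with the following property. Let $n$ be a unit eigenvector of $\Sigma$ with $0<n^\top Hn<\theta_0$, and let $K=c\Sigma+\Lambda nn^\top$ with $\Lambda$ sufficiently large. Then there is $V\in\mathcal C^2(\mathbb R^3\setminus\{0\})$ such that
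$$V(rx)=V(x)+\log r\quad(r>0),\qquad \sup_{x\neq0}\mathcal A_0V<0.$$

**Proof.** See Appendix B.

**Theorem 2.** Let Assumption 1 hold, with $\nu=0$ and any positive gains. Suppose that, for some gyro axis $n(t)=R(t)e_i$, the function $n(t)^\top Hn(t)$ takes both signs on an open interval $\mathcal I\subset(0,\infty)$. Then, with positive probability,
$$\zeta\in\mathcal I,\qquad \lim_{t\uparrow\zeta}\tilde R(t)=R_*,\qquad \int_0^\zeta\|\rho\|^2dt=\infty.$$
In particular, the filter has no solution on $[0,\infty)$ for which $\mathbb E\|\rho(t)\|^2$ is locally integrable.

**Proof.** Choose $c$ so that $4\lambda_1cQ_{jj}(t)^2-k\ge\hat\sigma_j(0)$ for all $j$ and $t$. Take $\theta_0$ from Lemma 3. By continuity, there is $t_*\in\mathcal I$ at which $n=n(t_*)$ satisfies $0<n^\top Hn<\theta_0$. This $n$ is an eigenvector of $\Sigma(t_*)$. Take $\Lambda$ and $V$ from Lemma 3, and put
$$\sigma_{*,j}=4\lambda_1\left(cQ_{jj}(t_*)^2+\Lambda\mathbf 1_{j=i}\right)-k.$$
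This vector is accessible by Lemma 2. At $(t_*,q_*,\sigma_*)$ it gives $K=c\Sigma+\Lambda nn^\top$.

Let $\mathcal N$ be the set where $\|x\|$, $|t-t_*|$ and $\|\hat\sigma-\sigma_*\|$ are all less than $r$. On $\mathcal N$, the first- and second-order attitude coefficients of $\mathcal A-\mathcal A_0$ are $O(r\|x\|)$ and $O(r\|x\|^2)$, respectively. Homogeneity gives $\|\nabla^jV\|\le C\|x\|^{-j}$ for $j=1,2$. Hence $\mathcal AV=\mathcal A_0V+O(r)$.

Fix $r$ so small that $\mathcal AV$ has a negative upper bound on $\mathcal N$ and $[t_*,t_*+r]\subset\mathcal I$. The functions $Z_jV$ are bounded for $j=1,2,3$. For small $\epsilon\in(0,1]$, the function $Y=e^{\epsilon V}\asymp\|x\|^\epsilon$ therefore satisfies
$$\mathcal AY=Y\Big(\epsilon\mathcal AV+\tfrac12\epsilon^2\textstyle\sum_{j=1}^3(Z_jV)^2\Big)\le-\kappa Y$$
with some $\kappa>0$. All coefficients of (7) vanish at $x=0$, so this set is not reached in finite $s$-time.

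Start at $t=t_*$ with $x\ne0$ and $\|\hat\sigma-\sigma_*\|<r/2$. Let $T$ be the exit time from $\mathcal N$ in the clock $s$. Then $e^{\kappa(s\wedge T)}Y_{s\wedge T}$ is a nonnegative supermartingale, and
$$\mathbb E\int_0^TY_s\,ds\le Y_0/\kappa.$$
The maximal inequality bounds the probability of exit through $\|x\|=r$ by $CY_0$. On $\mathcal N$, the $s$-derivatives of $t$ and $\hat\sigma$ are at most $C\|x\|^2\le CY$ in norm. Markov's inequality then bounds the probability of the other two exits by $CY_0$.

Thus $\mathbb P\{T=\infty\}\ge1/2$ whenever the initial $x$ is small enough. Such initial states are reached with positive probability, by accessibility. On $\{T=\infty\}$, the supermartingale converges, so $x\to0$. Also $t\le t_*+r$ for all $s$, so $\zeta\in\mathcal I$. Finally, $s(t)\to\infty$ as $t\uparrow\zeta$, which gives the divergent integral. The last assertion follows from uniqueness in Lemma 1. ∎

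**Remark 2.** The proof uses only $0<n(t_*)^\top Hn(t_*)<\theta_0$. For each tuning, capture therefore also occurs for a body at rest in any attitude from a nonempty open set.

### C. The modified filter

Capture uses a large and strongly anisotropic $\hat\sigma$. For $\nu=1$, (7) gives $d\hat\sigma/ds=\gamma(a-k_\sigma\hat\sigma)$, so $\hat\sigma$ is bounded. Choose
$$\bar\sigma\ge\max_i\{\hat\sigma_i(0),\ \sup a_i/k_\sigma\},\qquad \bar b\ge\max\{\|\hat b(0)\|,\ \sup U\|\Psi\|/k_b\}.$$
The drift points weakly inward on the boundary of
$$\mathcal K=\mathbb R\times\mathbb S^3\times\{\|\hat b\|\le\bar b\}\times[0,\bar\sigma]^3.$$
This set is therefore invariant, and it does not depend on $k$. Let $\mathcal A^*$ be the formal adjoint of $\mathcal A$ for the product volume, and put $\varrho=(\delta^2+v_2^2+v_3^2)^{1/2}$.

**Lemma 4.** Let $\nu=1$. There are $\alpha\in(0,2)$ and $k_0,d,\kappa>0$ with the following property. For each $k\ge k_0$ there is a function $h(t,q)$, smooth away from $\pm q_*$, such that
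$$\mathcal A^*h\le-\kappa h\quad\text{on }\mathcal K\cap\{|\delta|\le3d,\ q\ne\pm q_*\}.$$
Uniformly in $t$, it satisfies $h\asymp\varrho^{-\alpha}$, $|\partial_th|\le Ch$, and $\|D^jh\|\le C\varrho^{-\alpha-j}$ for $j=1,2$.

**Proof.** See Appendix C.

**Theorem 3.** Let Assumption 1 hold with $\nu=1$, and fix all data except $k$. For every sufficiently large $k$, one has $\zeta=\infty$ almost surely, and there is $C<\infty$ such that
$$\sup_{t\ge0}\mathbb P\{\|\rho(t)\|>r\}\le Cr^{-3}\qquad(r>0). \tag{12}$$
For every such $k$ and every $p>0$,
$$\sup_{t\ge0}\mathbb E\|\rho(t)\|^p<\infty\iff p<3,\qquad \sup_{t\ge0}\mathbb E\|W(t)\|^p<\infty\iff p<\tfrac32.$$

**Proof.** Take $k\ge k_0$, and decrease $d$ so that $3d<\delta(0)$. Let $\mu_T=\int_0^T\mathrm{Law}(X_s)\,ds$. The aim is to show that $\mu_\infty$ has density at most $Ch$ on $\{|\delta|<d\}$.

*Step 1: weighted decay.* The ratio $\mathcal A^*h/h$ is bounded on $\mathcal K\cap\{|\delta|\ge3d\}$. Hence there is a smooth $\vartheta(\delta)\ge0$, zero for $|\delta|\le2d$, such that $(\mathcal A^*-\vartheta)h\le-\kappa h$ on $\mathcal K$ away from $\pm q_*$. For smooth, compactly supported $f\ge0$, define
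$$f_r(X)=\mathbb E_X\Big[f(X_r)\exp\Big(-\int_0^r\vartheta\,ds\Big)\Big].$$
This function is smooth and solves $\partial_rf_r=(\mathcal A-\vartheta)f_r$. Its support is bounded in $t$, because $0\le dt/ds\le1$.

Multiply this equation by $h$ and integrate by parts over $\mathcal K$, with balls of radius $\epsilon$ about $\pm q_*$ removed. The terms on $\partial\mathcal K$ are nonpositive, since the drift points inward. Near $\pm q_*$, the attitude drift is $O(\varrho)$ and the second-order coefficients are $O(\varrho^2)$. The terms on the small spheres are therefore $O(\epsilon^{3-\alpha})$. Letting $\epsilon\to0$ and using Gronwall's inequality gives
$$\int_{\mathcal K}f_rh\le e^{-\kappa r}\int_{\mathcal K}fh. \tag{13}$$

*Step 2: regularity away from the half turns.* The following uniform form of Hörmander's theorem is used [13], [14, Ch. 5]. Suppose a measure is annihilated in a ball by a smooth operator $\frac12\sum Z_j^2+Z+c$ whose vector fields satisfy the bracket condition. Then it has a smooth density, whose $\mathcal C^1$ norm on a smaller ball is at most $C$ times its mass. The constant depends only on the balls, bounds on the coefficients and their derivatives, the bracket length, and a lower bound for the determinant of a spanning family.

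Set $\mu_T=0$ for $T<0$. On the shell $\{d/2<|\delta|<3d\}$, which does not contain the initial state, Dynkin's formula gives
$$(\mathcal A^*-\partial_T)\mu_T=0.$$
By Lemma 1, this operator satisfies the bracket condition in the variables $(T,X)$, uniformly on a bounded-distance neighborhood of $\mathcal K$ within the shell. Since $dt=\delta^2ds$, the $\mu_T$-mass of the shell over any unit $t$-interval is at most $4/d^2$.

Consequently, on $\{d\le|\delta|\le2d\}$, each $\mu_T$ has a density that vanishes outside $\mathcal K$. Its $\mathcal C^1$ norm is bounded uniformly in $T$ and $t$.

*Step 3: propagation to the half turns.* Choose a smooth cutoff $\chi(\delta)$ equal to 1 for $|\delta|\le d$ and to 0 for $|\delta|\ge2d$. The commutator
$$\mathcal Gf=\mathcal A(\chi f)-\chi\mathcal Af$$
is a first-order operator in $q$ alone, supported in $\{d\le|\delta|\le2d\}$.

Apply Itô's formula to $(\chi f_{T-s})(X_s)$. Since $\chi\vartheta=0$ and $\chi(X_0)=0$,
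$$\mathbb E[(\chi f)(X_T)]=\int_0^T\mathbb E[(\mathcal Gf_r)(X_{T-r})]\,dr.$$
Integration in $T$ gives
$$\mu_T(\chi f)=\int_0^T\mu_{T-r}(\mathcal Gf_r)\,dr.$$
By Step 2 and one integration by parts in $q$, the integrand is at most $C\int_{\mathcal K}f_r$ in absolute value. Since $h$ is bounded below, (13) yields
$$\mu_\infty(\chi f)\le C\int_{\mathcal K}fh.$$

*Step 4: the tail.* One has $h\le C(v_2^2+v_3^2)^{-\alpha/2}$. Because $\alpha<2$, its integrals over the spheres $\{\delta=\text{const}\}$ with $|\delta|\le d$ are uniformly bounded. Thus, for every interval $\mathcal I$ and $0<\eta\le d$,
$$\mu_\infty\{t\in\mathcal I,\ |\delta|<\eta\}\le C|\mathcal I|\eta. \tag{14}$$
The expected $s$-time spent with $t\le t_1$ is therefore at most $Ct_1d+t_1/d^2$. Hence $\zeta=\infty$ almost surely.

Using $dt=\delta^2ds$ in (14) gives
$$\int_{\mathcal I}\mathbb P\{|\delta(t)|<\eta\}\,dt\le C|\mathcal I|\eta^3.$$
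The integrand is lower semicontinuous in $t$, so it is at most $C\eta^3$ for every $t\geq 0$. Since $\|\rho\|\le|\delta|^{-1}$ and $\|W\|\le C\delta^{-2}$, this proves (12) and the finiteness of the stated moments.

Conversely, by Theorem 1, both $\|\rho\|^3$ and $\|W\|^{3/2}$ have infinite integral over $(0,1)$ with positive probability. Their expectations cannot be bounded in time, and neither can any higher moment. ∎

**Remark 3.** If $\lambda_1>3/2$, an explicit sufficient condition for Theorem 3 is
$$k(2\lambda_1-3)>3\bar\sigma+\lambda_1\left(\sup\|Q\|^2+12\gamma k_\sigma\right). \tag{15}$$
Indeed, on $\{\delta=0\}$,
$$\mathcal A^*1=\tfrac{1-\iota}4v^\top\Sigma v+\mathrm{Tr}\{K\mathcal H\}+3\gamma k_\sigma.$$
There $\mathrm{Tr}\,\mathcal H\le3-2\lambda_1<0$, and $n^\top\mathcal Hn\le\|M\|/2<1$ for unit $n$. So (15) makes $\mathcal A^*1$ uniformly negative near the half turns, and the proof applies with $h=1$.

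## V. Example

Take the reference directions used in [1],
$$\upsilon_1=\tfrac1{\sqrt3}[1,-1,1]^\top,\qquad \upsilon_2=[0,0,1]^\top,$$
and let $\upsilon_3$ be their normalized cross product. Choose the weights $0.9$, $0.9$ and $1.2$. Then $(\lambda_1,\lambda_2,\lambda_3)\approx(1.580,\,1.8,\,2.620)$. The half turn $R_*$ exchanges $\upsilon_1$ and $\upsilon_2$ and reverses $\upsilon_3$.

Let the body turn steadily about the vertical, so that $R(t)=e^{t[e_3]_\times}$. For $n(t)=R(t)e_1$,
$$2n^\top Hn=3-2\lambda_1+1.2\,(n^\top\upsilon_3)^2=0.6\left(\sqrt3-1+\sin2t\right).$$
This changes sign in every revolution. By Theorem 2, no tuning of the original filter is bounded in mean square for this motion, however weak the nondegenerate noise.

Now take $\nu=1$, $\gamma=1$, $k_b=k_\sigma=0.5$, $Q=0.2I$ and $\hat\sigma(0)=0$. The bounds $U\le\lambda_3/2$ and $\|\Psi\|\le3/2$ give $a_i<0.5$, so one may take $\bar\sigma=1$. Condition (15) holds for $k\ge80$. For all these gains, the second moment of $\rho$ is bounded in time and the third is not.

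## VI. Conclusion

With distinct weight eigenvalues and nondegenerate gyro noise, the covariance estimate of [1] allows the singular correction to carry the error through a half turn. For motions in which a gyro axis crosses the cone $n^\top Hn=0$, it also allows capture by a saddle at every tuning. Multiplying the leakage by $4/(1+\Upsilon)$ removes capture at large gains and leaves a critical moment of exactly three.

These results concern the continuous-time filter with exact vector measurements. They do not quantify the probabilities of crossing and capture, which may be very small, so they are compatible with the favorable simulations in [1].

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** Where $\delta\ne0$, the fields $Z_1,Z_2,Z_3$ span the tangent space of $\mathbb S^3$. Let $\Gamma\in\mathbb R^7$ collect the $t$, $\hat b$ and $\hat\sigma$ components of the drift in (7). Modulo attitude directions,
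$$[Z_{j_1},[\dots,[Z_{j_m},Z_0]]]=Z_{j_1}\cdots Z_{j_m}\Gamma\qquad(j_1,\dots,j_m\ge1).$$
Suppose $(c_t,c_b,c_\sigma)$ annihilates all these vectors at a point. Its product with $\Gamma$ is analytic in $q$ and has all derivatives zero there, so it is constant on $\mathbb S^3$. Thus
$$c'\delta^2-\gamma\delta^2U\,c_b^\top R^\top\Psi+\gamma c_\sigma^\top a$$
is constant, where $c'-c_t$ is linear in $(c_b,c_\sigma)$.

Near the identity, $\delta^2=1-\|v\|^2$ and $\Psi=\bar Mv+O(\|v\|^2)$. The terms of degrees two, three and four give, in turn, $c'=0$, $c_b=0$ and $c_\sigma=0$. Hence $c_t=0$ as well, and the brackets span. Their non-attitude components depend on $t$ only through $(R,Q)$, and their attitude components are bounded. Uniformity follows by compactness.

The diffusion (7) does not explode. Indeed, $0\le dt/ds\le1$ and $0\le\hat\sigma_i\le\hat\sigma_i(0)+Cs$, while
$$\|\hat b\|\le\max\{\|\hat b(0)\|,\ \sup U\|\Psi\|/k_b\}.$$
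A smooth diffusion satisfying the above bracket condition at its starting point has an absolutely continuous law at every positive time [15, Sec. 2.3]. This applies here after localization. Hence, almost surely, $\delta\ne0$ for almost every $s$.

It follows that $t(s)=\int_0^s\delta^2$ is strictly increasing, with inverse $s(t)=\int_0^t\delta^{-2}$. By Lévy's characterization, $\beta(t)=\int_0^{s(t)}\delta\,dB$ is a Brownian motion up to time $\zeta$. The time-changed process is then a maximal solution.

Conversely, from any maximal solution define $B(s)=\int_0^{t(s)}\delta^{-1}d\beta$. In the clock $s$, that solution satisfies the smooth stochastic equation with generator (7), driven by $B$. This proves uniqueness in law. ∎

**Lemma 2.** Fix a continuous path in $\{\delta>0\}$ starting from $q(0)$. In a thin tube about it, the attitude drift is bounded up to time $t_*$ and the noise is nondegenerate. By Girsanov's theorem and the support theorem [16], $q$ stays in the tube with positive probability.

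The estimate $\hat\sigma$ solves a linear equation whose coefficients are continuous in $(t,q)$. Among paths in a compact subset of $\{\delta>0\}$, its final value therefore depends continuously on the path in $L^1$. So piecewise constant paths may be used, and the final attitude may be prescribed freely. Limits of accessible vectors are accessible.

Hold $q$ at the identity, where $a=0$, until just before $t_*$. Then hold it at $(\eta,\sqrt{1-\eta^2}\,v)$ for a time $r\eta^2$, where $\|v\|=1$. Write $a(v)$ for the value of $a$ at $(t_*,(0,v))$. As $\eta\to0$, this visit acts as
$$\hat\sigma\mapsto\begin{cases}\hat\sigma+\gamma r\,a(v),&\nu=0,\\ e^{-\gamma k_\sigma r}\hat\sigma+(1-e^{-\gamma k_\sigma r})\,a(v)/k_\sigma,&\nu=1.\end{cases}$$

Let $n$ have three nonzero components in the basis $u_j$. By (11), the choice $v_j\propto c_j/n_j$ makes $\Psi$ a nonzero multiple of $n$. Such directions are dense, so $a(v)/\|a(v)\|$ can approximate each $e_i$.

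For $\nu=0$, three successive visits approximate any nonnegative increment of $e^{-\gamma k_\sigma t_*}\hat\sigma(0)$. For $\nu=1$, letting $r\to\infty$ shows that every $a(v)/k_\sigma$ is accessible, and these vectors span $\mathbb R^3$. ∎

## Appendix B: Proof of Lemma 3

The large gain along $n$ reduces the problem to a plane, where the logarithm of the radius is harmonic.

*Reduction.* Put
$$z=\Sigma^{-1/2}x,\qquad G=\Sigma^{1/2}H\Sigma^{1/2},\qquad \ell=\tfrac12\Sigma^{1/2}u_1,\qquad \Lambda'=\Lambda/(n^\top\Sigma n).$$
Then
$$\mathcal A_0=\tfrac12(\ell^\top z)^2\Delta-\left(cGz-\iota(\ell^\top z)\ell+\Lambda'(n^\top Gz)n\right)^\top\nabla.$$
Let $\theta=n^\top Gn=(n^\top\Sigma n)(n^\top Hn)>0$. The constants $c_0,c_1,C,C_1$ in this appendix are positive and independent of $\theta$ and $\Lambda$. By (4),
$$z^\top Gz\ge c_0\|z\|^2-C(\ell^\top z)^2. \tag{16}$$
In particular, $|\ell^\top n|$ is bounded below when $\theta$ is small.

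Let $\Pi=I-nn^\top$, and use the coordinates $w=\Pi z$ and $y=n^\top Gz/\theta$. Then
$$z=z_0(w)+yn,\qquad z_0(w)=w-\theta^{-1}(n^\top Gw)n,\qquad n^\top Gz_0(w)=0.$$
Moreover, $\ell^\top z_0(w)=m^\top w$, where $m=\Pi(\ell-\theta^{-1}(\ell^\top n)Gn)$. The quantity $\|\Pi Gn\|^2=\|Gn\|^2-\theta^2$ is bounded below for small $\theta$. Hence $L:=\|m\|\to\infty$ uniformly as $\theta\to0$.

On $\{y=0\}$, the operator $\mathcal A_0$ acts on functions of $w$ as
$$\mathcal B=\tfrac12(m^\top w)^2\Delta_w-(Aw)^\top\nabla_w,\qquad Aw=cGz_0(w)-\iota(m^\top w)\Pi\ell.$$
Choose an orthonormal basis $f_1=m/L$, $f_2$ of $n^\perp$. The vector $z_0(w)-w$ is parallel to $n$, and $|\ell^\top n|$ is bounded below. Therefore $\|z_0(w)\|\le C(\|w\|+|m^\top w|)$. For $L\ge1$ this gives $\|Af_1\|\le CL$ and $\|Af_2\|\le C$. By (16),
$$f_2^\top Af_2=c\,z_0(f_2)^\top Gz_0(f_2)\ge cc_0.$$
On the unit circle $w=f_1\sin\phi+f_2\cos\phi$, put $\xi=L|\sin\phi|$. The preceding bounds give
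$$\|Aw\|\le C_1(1+\xi),\qquad w^\top Aw\ge c_1-C_1\xi. \tag{17}$$

*Angular corrector.* Define
$$\varphi_-=\frac{2(2C_1\xi-c_1/4)_+}{\xi^2},\qquad \varphi_+=\min\Big\{a_0,\frac{c_1}{2\xi^2}\Big\},$$
both extended continuously to $\xi=0$. The function $\varphi_-$ is bounded independently of $L$ and is at most $4C_1/\xi$. Hence $\int_0^{2\pi}\varphi_-\,d\phi\to0$ as $L\to\infty$.

Since $\int_0^{2\pi}\xi^{-2}d\phi=\infty$, the constant $a_0$ can be chosen so that $\varphi_+$ and $\varphi_-$ have equal integrals. There is then a periodic $\psi\in\mathcal C^2$ with
$$\psi''=\varphi_+-\varphi_-,\qquad |\psi'|\le\int_0^{2\pi}\varphi_-\,d\phi.$$
Choose $\theta_0$ so small that $|\psi'|\le\min\{1,c_1/(4C_1)\}$. For $N(w)=\|w\|e^{\psi(\phi)}$, (17) gives
$$\mathcal B\log N\le\tfrac12\xi^2\psi''-c_1+C_1\xi+|\psi'|C_1(1+\xi)\le-c_1/4.$$

*Return to three dimensions.* Set
$$V=\tfrac14\log\left(N(w)^4+y^4\right).$$
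The function $N^4$ is $\mathcal C^2$ on the whole plane, so $V$ is $\mathcal C^2$ away from the origin. It has the required homogeneity. One has
$$\mathcal A_0V=E(z)-\Lambda'\theta\,\frac{y^4}{N^4+y^4},$$
where $E$ is continuous, homogeneous of degree zero and independent of $\Lambda$. On $\{y=0\}$, $E=\mathcal B\log N\le-c_1/4$.

Thus $E\le-c_1/8$ on a neighborhood of $\{y=0\}$ in the unit sphere. On the rest of the sphere, the fraction is bounded below. For large $\Lambda$, it follows that $\mathcal A_0V\le-c_1/8$ everywhere. ∎

## Appendix C: Proof of Lemma 4

*Construction.* By (1), one can choose $\alpha$ with
$$\frac{\lambda_2+\lambda_3-\lambda_1}{\lambda_2}<\alpha<2.$$
Let $k\ge1$, and put
$$y=\sqrt k\,(v_2,v_3)^\top,\qquad z=(\delta,y),\qquad J=\mathrm{diag}(\lambda_2,\lambda_3).$$
Define the $2\times3$ matrix $E(q)$ by $D_\omega(v_2,v_3)^\top=E(q)\omega$. By (2), $E(-q_*)=-E(q_*)$, and this matrix has rank two. Hence
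$$S_t=4\lambda_1E(q_*)\Sigma(t)E(q_*)^\top$$
is uniformly positive-definite. So is the solution $P_t$ of $JP_t+P_tJ=2S_t$.

Consider the operator and the function
$$\mathcal Of=\delta^2\,\mathrm{Tr}\{S_t\nabla_y^2f\}+\mathrm{div}_y(Jy\,f),\qquad G_t(z)=|\delta|^{-\alpha}\exp\Big(-\frac{y^\top P_t^{-1}y}{2\delta^2}\Big).$$
Extended by zero on $\{\delta=0\}$, the function $G_t$ is smooth for $z\ne0$. For each $\delta\neq0$, it is a multiple of the stationary density of the Ornstein–Uhlenbeck process with forward operator $\mathcal O$. Therefore $\mathcal OG_t=0$.

On $\{\delta=0\}$,
$$(\mathcal O-\lambda_1)\|z\|^{-\alpha}\le(\lambda_2+\lambda_3-\lambda_1-\alpha\lambda_2)\|z\|^{-\alpha}<0.$$
The left side remains negative near the equator of the unit sphere, uniformly in $t$. On the rest of the sphere it is bounded, and $G_t$ is bounded below. For a large constant $A$, the function
$$h=\|z\|^{-\alpha}+AG_t(z)$$
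therefore satisfies $\mathcal Oh\le\lambda_1h$.

As a function of $(t,z)$, $h$ does not depend on $k$, and it is homogeneous of degree $-\alpha$ in $z$. Consequently,
$$h\asymp\|z\|^{-\alpha},\qquad \|\nabla_z^jh\|\le Ch\|z\|^{-j}\quad(j=1,2),\qquad |\partial_th|\le Ch. \tag{18}$$
For each fixed $k$, these give the size bounds in the lemma. All constants in the remaining estimates are independent of $k$.

*Estimate of the adjoint.* From (7) with $\nu=1$,
$$\mathcal A^*h=\tfrac12\textstyle\sum_{i,j}\Sigma_{ij}D_iD_j(\delta^2h)+D\cdot(Fh)-\delta^2\partial_th+3\gamma(k_b\delta^2+k_\sigma)h.$$
The last two terms are $O(1)h$.

The first and second attitude derivatives of $y$ are $O(\sqrt k)$, and those of $\delta$ are $O(1)$. By (18) and $|\delta|\le\|z\|$, the second-order term equals
$$\tfrac k2\delta^2\,\mathrm{Tr}\{E(q)\Sigma E(q)^\top\nabla_y^2h\}+O(\sqrt k)h.$$
The distance from $q$ to $\{\pm q_*\}$ is $O(|\delta|+\|y\|/\sqrt k)$. Replacing $E(q)$ by $E(\pm q_*)$ turns this expression into
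$$\frac k{8\lambda_1}\delta^2\,\mathrm{Tr}\{S_t\nabla_y^2h\}+O(\sqrt k+k|\delta|)h.$$

Next, write
$$F=\frac k{4\lambda_1}(1+16\lambda_1^2\delta^4)\Psi+F_1.$$
The field $F_1$ is independent of $k$ and vanishes at $\pm q_*$. Thus $\|F_1\|\le C\|z\|$ on $\mathcal K$, and $D\cdot(F_1h)=O(\sqrt k)h$.

By (3), $D_\Psi z=\frac12(0,Jy)-Uz$. Hence $D\cdot(\Psi h)=O(1)h$, and the term containing $\delta^4$ contributes $O(k|\delta|)h$. Euler's identity, (1) and the bound $2U\ge\lambda_1(1-\delta^2)$ give
$$\begin{aligned}
2D\cdot(\Psi h)&=\mathrm{div}_y(Jy\,h)+\left(\lambda_1-2(4-\alpha)U\right)h\\
&\le\mathrm{div}_y(Jy\,h)-(3-\alpha)\lambda_1h+C\delta^2h.
\end{aligned}$$
Combining these estimates with $\mathcal Oh\le\lambda_1h$ yields
$$\mathcal A^*h\le\frac k{8\lambda_1}\left(-(2-\alpha)\lambda_1+Ck^{-1/2}+C|\delta|\right)h.$$
Since $\alpha<2$, taking $k_0$ large and $d$ small proves the lemma. ∎
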